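# PROJECTION-FREE NON-SMOOTH CONVEX PROGRAMMING IN A BLACK-BOX NORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a Lipschitz convex function over a compact convex set using sub-gradients and linear optimization steps, when the Lipschitz constant $G$ and the radius $R$ are measured in a general norm. No Bregman divergence is supplied. The norm is available only through exact sub-gradients of itself and of its dual. Suppose it lies within a factor $C>1$ of a family of norms that is closed under subspaces, quotients and Euclidean summands. We give one algorithm, which knows neither the family nor $C$, whose error after $T$ sub-gradients and $K$ linear optimizations is at most $GR\,(T^{-\beta_*+o(1)}+K^{-\beta+o(1)})$ in every dimension. The exponents are determined by the basic sequences of the family and of its dual. In high dimension, neither exponent can be improved by a randomized algorithm whose number of oracle calls is subexponential in the dimension. For norms within a factor $C$ of an unknown Euclidean norm, both exponents equal $\frac1\pi\arcsin\frac1C$. The upper bound also holds in expectation for bounded, unbiased stochastic sub-gradients.

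**Key words.** Projection-free optimization, mirror descent, oracle complexity, basic sequences

**MSC codes.** 90C25, 90C60, 46B15

## 1. Introduction

Consider minimizing a convex function $f:\mathbb R^n\to\mathbb R$ over a compact convex set $\mathcal X$ on which linear optimization is cheap. Asgari and Neely [3] showed that this can be done without projections at the rate of projected sub-gradient descent. With $g_k\in\partial f(y_k)$, their iteration is

$$Q_k=Q_{k-1}+y_k-x_k,\quad x_{k+1}\in\operatorname*{Argmin}_{x\in\mathcal X}\langle -Q_k,x\rangle,\quad y_{k+1}=\frac{\alpha y_k+\eta x_{k+1}-\eta Q_k-g_k}{\alpha+\eta}.\tag{1.1}$$

Its error after $T$ steps is at most $3GR/\sqrt T$, where the Lipschitz constant $G$ and the radius $R$ are Euclidean. Iteration (1.1) uses the Euclidean structure twice: the linear functional $g_k$ serves as a displacement, and the displacement $Q_k$ serves as a linear functional. If the natural norm of the problem is a different one, the Euclidean product $GR$ can grow with the dimension. The first open problem of [3] asks whether the advantages of mirror descent can be brought to this setting.

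Mirror descent needs a distance generating function suited to the norm. For a few classical norms one is known in closed form. In general, a suitable function is known to exist [22, 24], and the algorithm of [12] computes one in time exponential in the dimension. Assuming that it is given is at odds with the purpose of projection-free methods, which is to handle complicated bodies through simple oracles.

We therefore treat the norm as a black box too. The algorithm may optimize a linear function over the unit ball, and it may request a sub-gradient of the norm. We call these operations the *norming oracles*. They convert functionals to displacements and back, and in the Euclidean case they are, up to scaling, the two conversions in (1.1). This paper determines the convergence exponents that they allow.

### 1.1. Main Result

Let $\mathcal F$ be a family of finite-dimensional normed spaces, closed under subspaces, quotients and the addition of Euclidean summands. Suppose that the norm is within a factor $C>1$ of some member of $\mathcal F$. Let $\mu_N$ be the largest possible distance from the origin to the convex hull of $N$ vectors that lie in the unit ball of a space of $\mathcal F$ and have basis constant at most $C$. Then $\mu_N=N^{-\beta+o(1)}$ for some $\beta\in[0,\frac12]$. The dual family gives a second exponent $\beta_*$.

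We prove that the best dimension-free error with $T$ sub-gradients and $K$ linear optimizations over $\mathcal X$ is

$$GR\left(T^{-\beta_*+o(1)}+K^{-\beta+o(1)}\right).\tag{1.2}$$

A single deterministic algorithm attains (1.2) for all $\mathcal F$ and $C$, with $(T+K)^{1+o(1)}$ norming calls (Theorem 3.2). The matching lower bound holds in high dimension for every randomized algorithm whose total number of calls is subexponential in the dimension (Theorem 5.1). It is a worst-case bound over unknown norms and does not apply to one explicitly given norm.

Two consequences deserve mention.

- Both exponents are positive for every superreflexive family. Polynomial dimension-free rates therefore require no distance generating function.
- For norms within a factor $C$ of an unknown Euclidean norm, $\beta=\beta_*=\frac1\pi\arcsin\frac1C$. At $C=2$, error $\varepsilon GR$ costs $\varepsilon^{-6+o(1)}$ calls of each kind. If the Euclidean norm is revealed, (1.1) needs only $O(\varepsilon^{-2})$.

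### 1.2. History and Related Work

In the Euclidean case, Lan [17] proved that $\Omega(\varepsilon^{-2})$ linear optimizations are needed. Thekumparampil, Jain, Netrapalli and Oh [25] attained $O(\varepsilon^{-2})$ calls to both oracles, and [3] did so with the single loop (1.1). Our outer loop keeps the splitting $x=y$ of [3] and treats it as a game between two online learners, in the manner of [26]. Cox, Juditsky and Nemirovski [8] allow non-Euclidean norms, given a Fenchel-type representation of $f$ and a proximal setup on its dual domain.

Srebro, Sridharan and Tewari [24], building on Pisier's renorming theorem [22], showed that mirror descent with a suitable function has nearly optimal regret. Gatmiry, Schneider and Jegelka [12] compute such a function in exponential time. They also show that verifying its strong convexity takes exponentially many queries. Our lower bound concerns the optimization problem itself, whatever method is used. The recent non-Euclidean rates of [7] are for known norms. The recent online lower bounds of [1, 27] are for linear optimization access to a set in a known Euclidean space.

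Our tools have the following sources.

- Power-type estimates for basic sequences, and the blocking argument behind them, are due to Gurarii and Gurarii [13] and James [15].
- Constructing a basic sequence from finite sets of norming functionals is Mazur's method [18]. Our learner is an online, multi-scale version of it. It also uses the anchored Prod update of [23] and the reduction to a ball of [10, 20].
- The Hilbert space example is Babenko's [4], analyzed by the angle argument of Helson and Szegő [14]. Related upper estimates appear in [13, 19]. We know of no published source for the sharp exponent in Theorem 2.3 and derive it from [2, 9].
- The lower bound uses the chain function of Nemirovski and Yudin [21] with a random rotation as in [28]. The additional ingredient is a norm whose oracles do not advance the chain.

## 2. Preliminaries

We write $\langle\cdot,\cdot\rangle$ for the standard pairing, $|\cdot|$ for the standard Euclidean norm, and $a_+=\max\{a,0\}$. The map $P_k$ keeps the first $k$ coordinates of a vector and sets the others to zero. Normed spaces are real and finite-dimensional, and $F^*$ is the dual of $F$. The space $F\oplus_2\ell_2^m$ has norm $(\|h\|^2+|a|^2)^{1/2}$.

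A *norming oracle* for $F$ maps $h\in F$ to some $J(h)\in F^*$ with

$$\|J(h)\|_*\le1,\qquad \langle h,J(h)\rangle=\|h\|.$$

We use the same letter $J$ for the norming oracle of $F^*$.

### 2.1. Basic Sequences and Their Exponent

**Definition 2.1.** A *geometry* is a nonempty family $\mathcal F$ of normed spaces that is closed under isometries, subspaces, quotients and the operations $F\mapsto F\oplus_2\ell_2^m$. A space $(\mathbb R^n,\|\cdot\|)$ is *$C$-close* to $\mathcal F$ if some $(\mathbb R^n,\|\cdot\|_0)\in\mathcal F$ satisfies

$$\|x\|_0\le\|x\|\le C\|x\|_0\qquad\forall x.$$

The duals of the spaces of $\mathcal F$ form a geometry $\mathcal F^*$. If $F$ is $C$-close to $\mathcal F$, then $F^*$ is $C$-close to $\mathcal F^*$. The smallest geometry is the family $\mathcal H$ of Euclidean spaces.

A sequence $h_1,\dots,h_N$ is *$C$-basic* if

$$\Big\|\sum_{j\le k}a_jh_j\Big\|\le C\Big\|\sum_{j\le N}a_jh_j\Big\|\qquad\forall a\in\mathbb R^N,\ k\le N.$$

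Define

$$\mu_N(\mathcal F,C)=\sup\ \operatorname{dist}\big(0,\operatorname{conv}\{h_1,\dots,h_N\}\big),\qquad \beta(\mathcal F,C)=\sup_{N\ge2}\frac{-\ln\mu_N(\mathcal F,C)}{\ln N}.$$

The first supremum is over $C$-basic sequences in the unit balls of spaces of $\mathcal F$.

**Lemma 2.2.** *Fix a geometry $\mathcal F$ and $C\ge1$, and abbreviate the quantities above to $\mu_N$ and $\beta$.*

*(i) We have $0\le\beta\le\frac12$ and $\mu_N\ge N^{-\beta}$, and $\mu_N=N^{-\beta+o(1)}$ as $N\to\infty$.*

*(ii) Every $C$-basic sequence $h_1,\dots,h_b$ in the unit ball of a space of $\mathcal F$ satisfies*
$$\Big\|\sum_{j\le b}h_j\Big\|\le\sum_{N\le b}\mu_N=b^{1-\beta+o(1)}.$$

**Theorem 2.3 (The Euclidean exponent).** *Let $C\ge1$ and $\gamma=\frac1\pi\arcsin\frac1C$. For every $N\ge1$,*

$$\tfrac14N^{-\gamma}\le\mu_N(\mathcal H,C)\le7C\,N^{-\gamma}.$$

*Consequently $\beta(\mathcal H,C)=\gamma$.*

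*Proof.* Both statements are proved in Appendix A. ∎

### 2.2. Problem setup

Let $E=(\mathbb R^n,\|\cdot\|)$. The set $\mathcal X$ is compact and convex, and $\|x-x_0\|\le R$ on $\mathcal X$ for a known point $x_0\in\mathcal X$. The function $f$ is convex and $G$-Lipschitz on $E$, and $x^*$ minimizes it over $\mathcal X$. The numbers $G$ and $R$ are known. An algorithm has three kinds of calls:

1. A *sub-gradient call* at $y$ returns $f(y)$ and some $g\in\partial f(y)$. As in [3], $y$ may lie outside $\mathcal X$.
2. A *linear optimization call* at $q$ returns a point of $\operatorname{Argmin}_{x\in\mathcal X}\langle q,x\rangle$.
3. A *norming call* evaluates the norming oracle of $E$ or of $E^*$.

An instance includes the rules by which its oracles break ties. When $E$ is $C$-close to $\mathcal F$, we write

$$\beta=\beta(\mathcal F,C),\qquad\beta_*=\beta(\mathcal F^*,C).$$

## 3. Projection-free Algorithm for Deterministic Optimization

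The main component is a learner for the following game in a normed space $F$. In round $t=1,\dots,T$, the learner outputs $z_t$ in the unit ball of $F^*$. It then receives $d_t$ in the unit ball of $F$, which may depend on $z_t$. Its regret is

$$\Big\|\sum_td_t\Big\|-\sum_t\langle d_t,z_t\rangle=\max_{\|u\|_*\le1}\sum_t\langle d_t,u-z_t\rangle .$$

For $T\ge2$, set

$$b=1+\lceil\sqrt{\ln T}\,\rceil,\quad L=\lceil\log_bT\rceil,\quad W=(5b^2)^b,\quad \mathcal D=\Big\{\frac{i}{2b^2}:i\in\mathbb Z,\ |i|\le2b^2\Big\}.$$

For $0\le\ell\le L$, divide $\{1,\dots,b^L\}$ into consecutive *blocks of level $\ell$*, each of length $b^\ell$. A block of positive level has $b$ children, ordered in time.

The learner forms modified inputs $\tilde d_t$. For a completed block $I$, put $h_I=\sum_{t\in I}\tilde d_t$ and $\hat h_I=h_I/\|h_I\|$, with $\hat h_I=0$ if $h_I=0$. If $I_1,\dots,I_b$ are the children of a block, define

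$$V_{I_j}=\Big\{\pm J\Big(\sum_{i<j}c_i\hat h_{I_i}\Big):c_1,\dots,c_{j-1}\in\mathcal D\Big\}.\tag{3.1}$$

Repeated queries reuse the earlier answer, so $V_{I_1}\subseteq\dots\subseteq V_{I_b}$. Each set has at most $W$ elements and is available when its block begins.

---

**Algorithm 3.1** Learner

1. **for** $t=1,\dots,T$ **do**
2. &emsp; Let $\mathcal I_t$ be the set of blocks of levels $0,\dots,L-1$ that contain $t$.
3. &emsp; For each $I\in\mathcal I_t$ that begins at $t$, compute $V_I$ and set $w_{I,v}=1/(TW)$ for $v\in V_I$.
4. &emsp; Set $z_t^I=\dfrac{\sum_{v\in V_I}w_{I,v}\,v}{1+\sum_{v\in V_I}w_{I,v}}$ for $I\in\mathcal I_t$, and $\tilde z_t=2b^2\sum_{I\in\mathcal I_t}z_t^I$.
5. &emsp; Output $z_t=\tilde z_t/\max\{1,\|\tilde z_t\|_*\}$ and receive $d_t$.
6. &emsp; If $\|\tilde z_t\|_*\le1$, set $\tilde d_t=\frac12d_t$. Otherwise set $\tilde d_t=\frac12\big(d_t-\langle d_t,z_t\rangle_+J(\tilde z_t)\big)$.
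7. &emsp; For $I\in\mathcal I_t$ and $v\in V_I$, multiply $w_{I,v}$ by $1+\langle\tilde d_t,v\rangle/(2\sqrt{|I|})$.
8. **end for**

---

The design rests on a dichotomy. If a block sum correlates with a functional that norms a combination of the earlier blocks, the weights detect this and the learner profits. Otherwise the block sums are almost a $1$-basic sequence, and Lemma 2.2 limits the norm of their total.

To make this precise, call $h_1,\dots,h_b$ in the unit ball of $F$ *nearly monotone* if

$$\Big\|\sum_{j\le k}a_jh_j\Big\|\le\Big\|\sum_{j\le b}a_jh_j\Big\|+\frac1b\qquad\forall a\in[-1,1]^b,\ k\le b.\tag{3.2}$$

Let $\sigma_b(F)$ be the larger of $\sqrt b$ and the supremum of $\|\sum_jh_j\|$ over such sequences.

**Theorem 3.1 (Regret of Algorithm 3.1).** *In every normed space $F$, Algorithm 3.1 makes at most $3TW=T^{1+o(1)}$ norming calls and has regret at most*

$$\operatorname{Reg}_T(F):=22\,b^3L\ln(TW)\,\sigma_b(F)^L .$$

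*If $F$ is $C$-close to a geometry $\mathcal F$ and $C>1$, then $\operatorname{Reg}_T(F)\le T^{1-\beta(\mathcal F,C)+o(1)}$. The $o(1)$ term depends only on $T$, $\mathcal F$ and $C$.*

*Proof.* Given in Appendix B. ∎

The optimization algorithm runs two learners. One chooses where sub-gradients are taken, and the other chooses the multiplier of the constraint $x=y$. We take $T,K\ge2$ to be powers of two; other budgets can be rounded down. In this section $B=G$.

---

**Algorithm 3.2** Projection-free algorithm in a black-box norm

1. Start learner $\mathsf A$ with inputs in $E^*$ and horizon $T$, and learner $\mathsf B$ with inputs in $E$ and horizon $K$.
2. Set $M=\max\{T,K\}$. Divide $\{1,\dots,M\}$ into $T$ equal consecutive $\mathsf A$-periods, and also into $K$ equal consecutive $\mathsf B$-periods.
3. **for** $k=1,\dots,M$ **do**
4. &emsp; If an $\mathsf A$-period begins, take the next output $z$ of $\mathsf A$, set $y=x_0+Rz$, and request $g\in\partial f(y)$.
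5. &emsp; If a $\mathsf B$-period begins, take the next output $p$ of $\mathsf B$, set $q=Gp$, and request $x\in\operatorname{Argmin}_{x'\in\mathcal X}\langle q,x'\rangle$.
6. &emsp; Set $(y_k,g_k,q_k,x_k)=(y,g,q,x)$.
7. &emsp; If an $\mathsf A$-period ends, give $\mathsf A$ the average of $(q_i-g_i)/(G+B)$ over that period.
8. &emsp; If a $\mathsf B$-period ends, give $\mathsf B$ the average of $(x_i-y_i)/(2R)$ over that period.
9. **end for**
10. **return** $\bar x=\frac1M\sum_{k=1}^Mx_k$

---

**Theorem 3.2 (Convergence of Algorithm 3.2).** *Algorithm 3.2 makes $T$ sub-gradient calls, $K$ linear optimization calls and at most $(T+K)^{1+o(1)}$ norming calls. Its output lies in $\mathcal X$ and satisfies*

$$f(\bar x)-f(x^*)\le2GR\left(\frac{\operatorname{Reg}_T(E^*)}T+\frac{\operatorname{Reg}_K(E)}K\right).$$

*In particular, if $E$ is $C$-close to a geometry $\mathcal F$ and $C>1$, then, uniformly in the dimension,*

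$$f(\bar x)-f(x^*)\le GR\left(T^{-\beta_*+o(1)}+K^{-\beta+o(1)}\right).$$

*Proof.* Given in Appendix C. ∎

## 4. Projection-free Algorithm for Stochastic Optimization

Suppose now that Line 4 of Algorithm 3.2 receives a random vector $g$. Assume that its conditional mean given the past belongs to $\partial f(y)$, and that $\|g\|_*\le B$ almost surely for a known $B\ge G$. This is stronger than the second moment assumption of [3].

**Theorem 4.1 (Stochastic sub-gradients).** *Under these assumptions, if $E$ is $C$-close to a geometry $\mathcal F$ and $C>1$, then Algorithm 3.2 returns $\bar x\in\mathcal X$ with*

$$\mathbb E\{f(\bar x)\}-f(x^*)\le BR\,T^{-\beta_*+o(1)}+GR\,K^{-\beta+o(1)}.$$

*Proof.* Given in Appendix C. ∎

The noise level thus affects only the term that counts sub-gradients.

## 5. Lower Bounds and Examples

Each of the two exponents is optimal, even if the other oracles may be called far more often.

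**Theorem 5.1 (Lower bounds).** *Fix a geometry $\mathcal F$ and $C>1$. There is a constant $c$, depending only on $C$, with the following property. Let $Q\ge N\ge2$ and $n\ge cN^{10}\ln Q$. Consider any randomized algorithm that makes at most $Q$ oracle calls in total and outputs $\hat x\in\mathbb R^n$. It may know $\mathcal F$ and $C$.*

*(i) Suppose it makes fewer than $N$ sub-gradient calls. Then there is an instance, with $E$ being $C$-close to $\mathcal F$ and $\mathcal X$ the unit ball of $E$, on which with probability at least $2/5$*

$$f(\hat x)-f(x^*)\ge\frac{GR}{12C}\,N^{-\beta_*}.$$

*(ii) Suppose it makes fewer than $N$ linear optimization calls. Then there is an instance, with $E$ being $C$-close to $\mathcal F$, on which with probability at least $2/5$ either $\hat x\notin\mathcal X$ or*

$$f(\hat x)-f(x^*)\ge\frac{GR}{12C}\,N^{-\beta}.$$

*Proof.* Given in Appendix D. ∎

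### 5.1. Norms close to an unknown Euclidean norm

Take $\mathcal F=\mathcal H$ and fix $C>1$. By Theorems 2.3, 3.2 and 5.1, the dimension-free cost of error $\varepsilon GR$ is

$$\varepsilon^{-\pi/\arcsin(1/C)+o(1)}$$

sub-gradient calls, and as many linear optimization calls.

| $C$ | $1.01$ | $2/\sqrt3$ | $\sqrt2$ | $2$ | $C\to\infty$ |
|---|---|---|---|---|---|
| power of $1/\varepsilon$ | $\approx2.20$ | $3$ | $4$ | $6$ | $\sim\pi C$ |

If the Euclidean norm $\|\cdot\|_0$ is revealed, running (1.1) in that norm gives error $3CGR/\sqrt T$. So a constant distortion costs a constant factor when the comparison norm is known, but changes the exponent when it is not.

The gap can be exponential. Take $N\ge8$ and $C=\ln N$. Then $\beta\le1/(2C)$, so in high dimension error below $GR/(20\ln N)$ requires $N$ calls of each kind. With $\|\cdot\|_0$ known, $O(\ln^4N)$ calls suffice.

### 5.2. Superreflexive and classical norms

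Suppose the spaces of $\mathcal F$ are uniformly isomorphic to spaces with a common modulus of convexity. This is the superreflexive case, and the property passes to $\mathcal F^*$ [11, 16].

The argument of [13] shows that $\beta,\beta_*>0$. Indeed, let $h_1,h_2$ be a $\theta$-basic pair in the unit ball whose midpoint has norm at least $3/4$. Then $\|h_1-h_2\|\ge\|h_1\|/\theta\ge1/(2\theta)$. A common modulus of convexity therefore gives $\mu_2<1$ for every $\theta$, and (A.1) below gives polynomial decay. A uniform isomorphism changes basis constants and distances only by constant factors. In contrast, a geometry containing every $\ell_1^N$ has $\mu_N=1$ and $\beta=0$.

Theorem 3.2 can also be applied directly to classical norms. Suppose that, for some $1<p\le2$, the space $F$ satisfies

$$\|x+y\|^p+\|x-y\|^p\le2\|x\|^p+D\|y\|^p.$$

The partial sums $s_k$ of a nearly monotone sequence satisfy $\|s_k-h_{k+1}\|\ge\|s_k\|-1/b$ and $\|s_k\|\le b$. Hence $\|s_{k+1}\|^p\le\|s_k\|^p+2+D$, and $\sigma_b(F)\le((2+D)b)^{1/p}$. By the inequalities in [6], for the $\ell_p$ and Schatten-$p$ norms with $1<p\le2$ the error is at most

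$$GR\left(T^{-1/2+o(1)}+K^{-(1-1/p)+o(1)}\right).$$

The first exponent is that of mirror descent, and the algorithm is not told $p$.

## 6. Conclusions and Open Problems

For black-box norms within a factor $C>1$ of a geometry, the dimension-free exponents of projection-free non-smooth optimization are those of $C$-basic sequences. The dual spaces govern sub-gradient calls, the primal spaces govern linear optimization calls, and one algorithm attains both exponents in every geometry.

The $o(1)$ terms decay slowly and the sets (3.1) are large, so the algorithm is of theoretical interest. It remains open whether the overhead can be made polylogarithmic. We also do not know the optimal dimension-free exponent for feasible output when $\mathcal X$ is the unit ball and sub-gradients of the norm are unavailable. Finally, it would be useful to weaken the noise assumption of Theorem 4.1 to a second moment bound.

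## Appendix A. Proofs of Lemma 2.2 and Theorem 2.3

*Proof of Lemma 2.2.* (i) Subsequences of $C$-basic sequences are $C$-basic, so $\mu_N$ is nonincreasing. Clearly $\mu_N\le1$, and orthonormal sequences give $\mu_N\ge N^{-1/2}$. Thus $0\le\beta\le\frac12$. The inequality $\mu_N\ge N^{-\beta}$ follows from the definition of $\beta$.

Cut a $C$-basic sequence of length $mN$ in the unit ball into $m$ consecutive groups of length $N$. The convex hull of each group contains a point of norm at most $\mu_N$, and these $m$ points form a $C$-basic sequence. Therefore

$$\mu_{mN}\le\mu_m\mu_N.\tag{A.1}$$

For each fixed $m\ge2$, this gives $\mu_N\le\mu_m^{\lfloor\log_mN\rfloor}$. Choosing $m$ to approach the supremum that defines $\beta$ proves $\mu_N=N^{-\beta+o(1)}$.

(ii) Let $v$ be a norming functional of $\sum_jh_j$. Let $c_1\ge\dots\ge c_b$ be the numbers $\langle h_j,v\rangle$ in sorted order. The vectors corresponding to $c_1,\dots,c_N$, kept in their original order, are $C$-basic. All their convex combinations have norm at least $c_N$. Hence $c_N\le\mu_N$, and summing over $N$ proves the claim. ∎

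We use two published results. Matrix norms are operator norms.

- **Arveson's distance formula** [2]. The distance from a square matrix $Y$ to the complex upper triangular matrices is $\max_k\|(I-P_k)YP_k\|$.
- **The Crouzeix–Palencia theorem** [9]. If $\chi$ is holomorphic near the numerical range $\{a^*Sa:a\in\mathbb C^N,\ |a|=1\}$ of a matrix $S$, then $\|\chi(S)\|$ is at most $1+\sqrt2$ times the maximum of $|\chi|$ on that set.

**Lemma A.1.** *Let $0\le\varphi<\pi/2$. Suppose the numerical range of an $N\times N$ matrix $S$ lies in $\{z\ne0:|\arg z|\le\varphi\}$, and its eigenvalues have modulus at most $2$. Then $\|S\|\le20N^{2\varphi/\pi}$.*

*Proof.* Fix $\varphi'\in(\varphi,\pi/2)$ and put $\kappa=\pi/(2\varphi')>1$. The function $\zeta(z)=(z/2)^\kappa$ maps the open sector $|\arg z|<\varphi'$ onto the open right half-plane. Let $\zeta_1,\dots,\zeta_N$ be the images of the eigenvalues, with multiplicity. They satisfy $|\zeta_j|\le1$. Define

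$$\Pi(z)=\prod_{j=1}^N\frac{\zeta(z)-\zeta_j}{\zeta(z)+\overline{\zeta_j}},\qquad\chi(z)=z\,(1-\Pi(z)).$$

On the sector, $\Pi$ is a holomorphic multiple of the characteristic polynomial of $S$. Thus $\Pi(S)=0$ and $\chi(S)=S$.

Each factor of $\Pi$ has modulus at most one. It differs from one by $2\operatorname{Re}\zeta_j/(\zeta+\overline{\zeta_j})$, whose modulus is at most $4/|\zeta|$ when $|\zeta|\ge2$. Hence $|1-\Pi|\le2\min\{1,2N/|\zeta|\}$, and

$$|\chi|\le4|\zeta|^{1/\kappa}\min\{1,2N/|\zeta|\}\le8N^{1/\kappa}.$$

Apply the Crouzeix–Palencia theorem and let $\varphi'\downarrow\varphi$. ∎

*Proof of Theorem 2.3.* Put $\varphi=\arccos(1/C)=\pi/2-\pi\gamma$. Minimizing $\|p+tr\|$ over real $t$ shows that a sequence in a Euclidean space is $C$-basic exactly when, for every $k$,

$$|(p,r)|\le\sin\varphi\,\|p\|\,\|r\|\qquad\forall p\in\operatorname{span}\{h_j\}_{j\le k},\ r\in\operatorname{span}\{h_j\}_{j>k}.\tag{A.2}$$

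Here $(\cdot,\cdot)$ is the inner product of that space.

*Upper bound.* Let $h_1,\dots,h_N$ be $C$-basic with norms at most one. We may assume they are nonzero. They are then linearly independent, so their Gram matrix $\Gamma$ is positive definite. Cholesky factorization in the two orders gives

$$\Gamma=A_1^\top A_1=A_2^\top A_2,$$

with $A_1$ upper triangular and $A_2$ lower triangular. Put $Y=A_2^{-\top}\Gamma A_1^{-1}$.

The matrix $A_1^{-1}$ preserves the range of $P_k$, and $A_2^{-1}$ preserves the range of $I-P_k$. Thus (A.2) gives $\|(I-P_k)YP_k\|\le\sin\varphi$. By Arveson's formula, some upper triangular $Z$ satisfies $\|Y-Z\|\le\sin\varphi$.

The matrix $S=A_2^\top ZA_1$ is upper triangular. For $a\in\mathbb C^N$,

$$|a^*\Gamma a-a^*Sa|=|(A_2a)^*(Y-Z)A_1a|\le\sin\varphi\;a^*\Gamma a.\tag{A.3}$$

So the numerical range of $S$ lies in the sector of Lemma A.1. The eigenvalues of $S$ are its diagonal entries, and (A.3) gives $|S_{jj}|\le2\Gamma_{jj}\le2$. Apply Lemma A.1, and use (A.3) with the all-ones vector. Since $1-\sin\varphi\ge1/(2C^2)$,

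$$\Big\|\frac1N\sum_jh_j\Big\|^2\le\frac{\|S\|}{N(1-\sin\varphi)}\le40C^2N^{2\varphi/\pi-1}=40C^2N^{-2\gamma}.$$

*Lower bound.* On $[-\pi,\pi]$, let $w(t)=|1-e^{it}|^{2\gamma-1}$. Consider the unit vectors $h_j=e^{ijt}$, $1\le j\le N$, in $L^2$ of the probability measure proportional to $w\,dt$. Their inner products are real because $w$ is even.

The function $\xi(z)=(1-z)^{2\gamma-1}$ belongs to the Hardy space $H^1$. On the circle it satisfies $|\xi|=w$ and $|\arg\xi|\le\varphi$. It follows that

$$|w-\xi\cos\varphi|\le w\sin\varphi.$$

For $p,r$ as in (A.2), the polynomial $r\bar p$ has only positive frequencies, so $\int r\bar p\,\xi\,dt=0$. Hence $|\int r\bar p\,w\,dt|\le\sin\varphi\int|r||p|\,w\,dt$. The Cauchy–Schwarz inequality now gives (A.2).

Every convex combination of the $h_j$ has real part at least $\cos1>\frac12$ on $|t|\le1/N$. From $2|t|/\pi\le|1-e^{it}|\le|t|$ we obtain

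$$\int_{|t|\le1/N}w\,dt\ge\frac{N^{-2\gamma}}\gamma,\qquad\int_{-\pi}^\pi w\,dt\le\frac\pi\gamma.$$

The squared norm of the combination is therefore at least $N^{-2\gamma}/(4\pi)$. This proves the lower bound. Lemma 2.2(i) then gives $\beta(\mathcal H,C)=\gamma$. ∎

## Appendix B. Proof of Theorem 3.1

Write $\sigma=\sigma_b(F)$. Line 6 ensures $\|\tilde d_t\|\le1$. For the analysis, extend the run to time $b^L$ with zero inputs. For a block $I$ of level $\ell<L$, define

$$e_I=\max_{v\in V_I}\langle h_I,v\rangle\ge0,\qquad\rho_\ell=3b^{\ell/2}\ln(TW).$$

**Lemma B.1.** *Let $I_1,\dots,I_b$ be the children of $I$. For every $r>0$,*

$$\|h_I\|\le\sigma r+\sum_j(\|h_{I_j}\|-r)_++2b^2\sum_je_{I_j}.$$

*Proof.* Put $t_j=\min\{1,\|h_{I_j}\|/r\}$ and $h_j'=t_j\hat h_{I_j}$. Then $\|h_{I_j}-rh_j'\|=(\|h_{I_j}\|-r)_+$. It suffices to prove

$$r\Big\|\sum_jh_j'\Big\|\le\sigma r+2b^2\sum_je_{I_j}.$$

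If $\sum_je_{I_j}>r/(2b)$, this follows from $\|\sum_jh_j'\|\le b$. Otherwise we show that $h_1',\dots,h_b'$ is nearly monotone, which also proves it.

Fix $k<b$ and $a\in[-1,1]^b$, and let $p=\sum_{j\le k}a_jh_j'$. Round each $a_jt_j$ to a nearest $c_j\in\mathcal D$. The vector $\tilde p=\sum_{j\le k}c_j\hat h_{I_j}$ satisfies $\|p-\tilde p\|\le1/(4b)$. Thus $v=J(\tilde p)$ satisfies $\langle p,v\rangle\ge\|p\|-1/(2b)$.

For $j>k$ we have $\pm v\in V_{I_j}$, so $|\langle h_j',v\rangle|\le e_{I_j}/r$. Therefore

$$\Big\|\sum_{j\le b}a_jh_j'\Big\|\ge\langle p,v\rangle-\frac1r\sum_{j>k}e_{I_j}\ge\|p\|-\frac1b.\qquad∎$$

**Lemma B.2.** *Every block $I$ of level $\ell<L$ satisfies*

$$\sum_{t\in I}\langle\tilde d_t,z_t^I\rangle\ge(e_I-\rho_\ell)_+-\frac{2\sqrt{|I|}}T.$$

*Proof.* Let $\lambda=1/(2\sqrt{|I|})$ and $Z=1+\sum_vw_{I,v}$. Initially $Z\le1+1/T$. Round $t$ multiplies $Z$ by $1+\lambda\langle\tilde d_t,z_t^I\rangle$. Hence

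$$\lambda\sum_{t\in I}\langle\tilde d_t,z_t^I\rangle\ge\ln Z_{\rm final}-\frac1T.$$

The final value of $Z$ is at least one, and at least each final weight. Since $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$,

$$\ln Z_{\rm final}\ge\big(\lambda e_I-\lambda^2|I|-\ln(TW)\big)_+.$$

Divide by $\lambda$ and use $\lambda|I|+\ln(TW)/\lambda\le\rho_\ell$. ∎

**Lemma B.3.** *If $F$ is $C$-close to $\mathcal F$ and $3C/\sqrt b\le C^2-1$, then*

$$\sigma_b(F)\le\sqrt2\,C\sum_{N\le b}\mu_N(\mathcal F,C).$$

*Proof.* The right side is at least $\sqrt b$, because $\mu_N\ge N^{-1/2}$. Let $h_1,\dots,h_b$ be nearly monotone, and write $h(a)=\sum_ja_jh_j$. Let $\|\cdot\|_0$ be the comparison norm of Definition 2.1. By (3.2) and homogeneity,

$$\|h(P_ka)\|_0\le C\|h(a)\|_0+|a|/b\qquad\forall a\in\mathbb R^b.$$

Also $\|h(a)\|_0\le\sqrt b\,|a|$. Squaring gives

$$\|h(P_ka)\|_0^2+|P_ka|^2\le C^2\|h(a)\|_0^2+\Big(1+\frac{3C}{\sqrt b}\Big)|a|^2\le C^2\big(\|h(a)\|_0^2+|a|^2\big).$$

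Let $\mathbf e_j$ denote the coordinate vectors. We have shown that the vectors $(h_j,\mathbf e_j)/\sqrt2$ are $C$-basic. They lie in the unit ball of $(F,\|\cdot\|_0)\oplus_2\ell_2^b$, which belongs to $\mathcal F$. Apply Lemma 2.2(ii) and $\|\cdot\|\le C\|\cdot\|_0$. ∎

*Proof of Theorem 3.1.* There are at most $2b^{L-1}\le2T$ blocks of positive level. Normalizing the children of one such block and forming the sets (3.1) takes at most $b+(4b^2+1)^{b-1}\le W$ calls. Lines 5 and 6 take one further call per round. The total is at most $3TW$.

Define $r_0=1$ and $r_{\ell+1}=\sigma r_\ell+2b^3\rho_\ell$. For a block $I$ of level $\ell$, put $\Delta_I=(\|h_I\|-r_\ell)_+$. This vanishes at level zero. For $I$ of level $\ell+1$, Lemma B.1 with $r=r_\ell$ gives

$$\Delta_I\le\sum_j\Delta_{I_j}+2b^2\sum_j(e_{I_j}-\rho_\ell)_+.$$

Apply this recursively from the root, and then apply Lemma B.2. The sum of $\sqrt{|I|}$ over all blocks below the root is at most $Lb^L\le LbT$. Hence

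$$\Big\|\sum_t\tilde d_t\Big\|-\sum_t\langle\tilde d_t,\tilde z_t\rangle\le r_L+4b^3L.\tag{B.1}$$

Since $\sigma\ge\sqrt b$, the recursion gives $r_L\le\sigma^L(1+6b^3L\ln(TW))$. The right side of (B.1) is therefore at most $11b^3L\ln(TW)\,\sigma^L$.

Next we show that, whenever $\|u\|_*\le1$,

$$\langle d_t,u-z_t\rangle\le2\langle\tilde d_t,u-\tilde z_t\rangle.\tag{B.2}$$

Put $s=\|\tilde z_t\|_*$ and $a=\langle d_t,z_t\rangle$. There are three cases.

- If $s\le1$, the two sides are equal.
- If $s>1$ and $a\le0$, the right side is $\langle d_t,u\rangle-sa\ge\langle d_t,u\rangle-a$.
- If $s>1$ and $a>0$, the right side is $\langle d_t,u\rangle-a\langle J(\tilde z_t),u\rangle\ge\langle d_t,u\rangle-a$.

Summing (B.2) and using (B.1) proves the regret bound.

Finally, $b\to\infty$ as $T\to\infty$, while $b$, $L$ and $W$ are all $T^{o(1)}$. For $C>1$, Lemmas B.3 and 2.2 give $\sigma\le b^{1-\beta(\mathcal F,C)+o(1)}$. Since $b^L\le bT$, the last assertion follows. ∎

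## Appendix C. Proofs of Theorems 3.2 and 4.1

The call counts follow from Theorem 3.1, and $\bar x\in\mathcal X$ by convexity. We have $\|q_k\|_*\le G$, $\|g_k\|_*\le B$ and $\|x_k-y_k\|\le2R$. Both learners therefore receive inputs of norm at most one.

Let $\bar y=\frac1M\sum_ky_k$. The guarantee of $\mathsf A$, with comparator $(x^*-x_0)/R$, gives

$$\frac1M\sum_k\langle q_k-g_k,x^*-y_k\rangle\le(G+B)R\,\frac{\operatorname{Reg}_T(E^*)}T.$$

The guarantee of $\mathsf B$ gives

$$G\|\bar x-\bar y\|-\frac1M\sum_k\langle q_k,x_k-y_k\rangle\le2GR\,\frac{\operatorname{Reg}_K(E)}K.$$

Add these inequalities. The terms containing $q_k$ combine into $\langle q_k,x^*-x_k\rangle$, which is nonnegative by Line 5. Thus, on every run,

$$\frac1M\sum_k\langle g_k,y_k-x^*\rangle+G\|\bar x-\bar y\|\le(G+B)R\,\frac{\operatorname{Reg}_T(E^*)}T+2GR\,\frac{\operatorname{Reg}_K(E)}K.\tag{C.1}$$

With exact sub-gradients, convexity and the Lipschitz property bound the left side from below by

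$$f(\bar y)-f(x^*)+G\|\bar x-\bar y\|\ge f(\bar x)-f(x^*).$$

With stochastic sub-gradients, condition on the past at the moment when $g_k$ is requested. This gives $\mathbb E\langle g_k,y_k-x^*\rangle\ge\mathbb Ef(y_k)-f(x^*)$, so the same lower bound holds in expectation. Apply Theorem 3.1 to $E^*$ and $E$ to finish both proofs. ∎

## Appendix D. Proof of Theorem 5.1

We construct a norm that hides an extremal basic sequence. The same construction serves both parts.

**The hidden norm.** Let $\mathcal G=\mathcal F^*$ in part (i) and $\mathcal G=\mathcal F$ in part (ii). Set

$$\mu=\frac{\mu_N(\mathcal G,C)}2,\quad\eta=\frac{1-C^{-2}}{8N},\quad s=\frac\eta{\sqrt N},\quad\delta=\frac{s\mu}{2CN},\quad\tau=\frac{\eta\delta}{2N}.$$

Choose a $C$-basic sequence $h_1,\dots,h_N$ in the unit ball of a space of $\mathcal G$ whose convex hull has distance at least $\sqrt2\,\mu$ from the origin. Define a norm on $\mathbb R^N$ by

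$$\omega(a)^2=\tfrac12\Big(\Big\|\sum_ja_jh_j\Big\|^2+|a|^2\Big).$$

Then $(\mathbb R^N,\omega)\in\mathcal G$, and $\mu\le\omega\le1$ on the probability simplex. Also $|a|/\sqrt2\le\omega(a)\le\sqrt N|a|$. The Euclidean summand strictly improves the basis constant:

$$\omega(P_ka)^2\le C^2\omega(a)^2-\tfrac12(C^2-1)|a|^2\le C^2(1-4\eta)\,\omega(a)^2.$$

Let $\nu$ be the dual norm of $\omega$ in part (i), and let $\nu=\omega$ in part (ii). In both cases $(\mathbb R^N,\nu)\in\mathcal F$. Since $P_k$ is symmetric, in both cases

$$\frac{|z|}{\sqrt N}\le\nu(z)\le\sqrt N|z|,\qquad\nu(P_kz)\le C_0\,\nu(z),\quad\text{where }C_0=C(1-2\eta).\tag{D.1}$$

Taking $k=N$ shows that $C_0\ge1$.

**The ambient norm.** Let $U$ be an $n\times N$ matrix with orthonormal columns $u_1,\dots,u_N$. Write $x^{(k)}$ for the component of $x$ orthogonal to $u_1,\dots,u_k$. For $0\le k\le N$, define

$$H_k(x)=\sqrt{\nu(P_kU^\top x)^2+s^2|x^{(k)}|^2},\qquad\theta_k=1+\eta\,\frac{N-k}N,\qquad\Phi_k=\max_{0\le j\le k}\theta_jH_j.$$

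Each $\Phi_k$ is a norm that depends on $U$ only through $u_1,\dots,u_k$. Put $\Phi=\Phi_N$ and $E=(\mathbb R^n,\Phi)$.

The space $(\mathbb R^n,H_N)$ is isometric to $(\mathbb R^N,\nu)\oplus_2\ell_2^{n-N}$, so it belongs to $\mathcal F$. By (D.1),

$$H_k(x)^2\le(C_0^2+\eta^2)\,\nu(U^\top x)^2+s^2|x^{(N)}|^2.$$

Thus $H_k\le(C_0+\eta)H_N\le C(1-\eta)H_N$. It follows that

$$s|x|\le H_N(x)\le\Phi(x)\le CH_N(x)\le C\sqrt N|x|.\tag{D.2}$$

In particular, $E$ is $C$-close to $\mathcal F$. Let both norming oracles return the valid answer of least Euclidean length, which is unique.

**The chain function.** Define

$$\psi(y)=\max_{1\le j\le N}\big\{\langle u_j,y\rangle+\delta(N+1-j)|y|\big\}.$$

At $y\ne0$, the *chain oracle* returns $\psi(y)$ and the sub-gradient $u_j+\delta(N+1-j)y/|y|$, where $j$ is the first maximizing index. At $y=0$, it returns $0$ and $u_1$.

Call $y$ *$k$-generic* if $|\langle u_j,y\rangle|\le\tau|y^{(k)}|$ for all $j>k$.

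**Lemma D.1.** *Let $y$ be $k$-generic.*

*(a) Both norming oracles of $\Phi$ give the same answers at $y$ as those of $\Phi_k$, under the same tie-breaking rule.*

*(b) If $k<N$, then $\psi(y)\ge0$, and the chain oracle's answer at $y$ is unchanged when the maximum is restricted to $j\le k+1$.*

*Proof.* Both claims are immediate for $y=0$, so assume $y\ne0$.

(a) For $j>k$, the triangle inequality and (D.1) give

$$H_j(y)\le H_k(y)+\nu\big((P_j-P_k)U^\top y\big)\le H_k(y)+N\tau|y^{(k)}|\le\Big(1+\frac{N\tau}s\Big)H_k(y).$$

We have $N\tau/s<\eta/(2N)$ and $\theta_k/\theta_j\ge1+\eta/(2N)$. Hence $\theta_jH_j(y)<\theta_kH_k(y)$. So $\Phi=\Phi_k$ near every nonzero $k$-generic point, and $\partial\Phi(y)=\partial\Phi_k(y)$. This proves the claim for the norming oracle of $E$.

For the oracle of $E^*$, let $v$ maximize $\langle y,v\rangle$ subject to $\Phi_k(v)\le1$. The norm $\Phi_k(v)$ depends on $v^{(k)}$ only through its length, and is strictly increasing in that length.

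- If $y^{(k)}\ne0$, then $v^{(k)}$ is a nonnegative multiple of $y^{(k)}$. Otherwise rotating $v^{(k)}$ would increase the objective.
- If $y^{(k)}=0$, then $v^{(k)}=0$. Otherwise deleting $v^{(k)}$ and rescaling would increase the objective.

In both cases $v$ is $k$-generic, so $\Phi(v)=\Phi_k(v)$. Every maximizer over the unit ball of $\Phi_k$ therefore lies in the smaller unit ball of $\Phi$. The two sets of maximizers coincide.

(b) The term of index $k+1$ is at least $(\delta-\tau)|y|>0$. It exceeds every later term by at least $(\delta-2\tau)|y|>0$. ∎

Now draw $U$ uniformly at random. Consider an algorithm with access to the two norming oracles and the chain oracle. Give it a counter $k$, which starts at $0$, or at $1$ if the algorithm is told $u_1$. The counter increases by one after each chain call.

**Lemma D.2.** *Suppose the algorithm makes at most $Q$ calls, fewer than $N$ of them to the chain oracle, and*

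$$n\ge\max\big\{2N,\ 4\tau^{-2}\ln(20N(Q+1))\big\}.\tag{D.3}$$

*Then, with probability at least $9/10$, every query and the output are $k$-generic for the current value $k$ of the counter.*

*Proof.* We may assume that the algorithm is defined, and respects its budgets, on every transcript. Consider a simulated run. At counter value $k$, it answers norming calls using $\Phi_k$, and it answers a chain call using only the terms $j\le k+1$.

In this run, everything the algorithm does up to and including its queries at counter value $k$ is determined by its random seed and $u_1,\dots,u_k$. Given these, each $u_j$ with $j>k$ is uniform on the unit sphere of a subspace of dimension $n-k\ge n/2$.

A uniform unit vector $u$ in dimension $m$ satisfies $\Pr\{|\langle u,y\rangle|>\tau|y|\}\le2e^{-m\tau^2/2}$ for every fixed $y$ [5]. Each query, and the output, therefore fails to be generic with probability at most $2Ne^{-n\tau^2/4}$. By (D.3), all of them are generic with probability at least $9/10$. On that event, Lemma D.1 and induction over the calls show that the real run equals the simulated run. ∎

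Since $\mu\ge1/(2\sqrt N)$, we have $\tau^{-2}\le64C^2N^6\eta^{-4}$. Thus $n\ge cN^{10}\ln Q$ implies (D.3) for a constant $c$ depending only on $C$.

*Proof of Theorem 5.1(i).* Let $\mathcal X$ be the unit ball of $\Phi$, and take $x_0=0$, $R=G=1$ and $f=\psi/2$. We have

$$|\langle u_j,y\rangle|\le\omega(\mathbf e_j)\,\nu(U^\top y)\le\Phi(y),\qquad\delta N|y|\le\frac\mu{2C}\,\Phi(y).$$

So $f$ is $1$-Lipschitz. Sub-gradient calls are answered by the chain oracle. Linear optimization calls are answered by the norming oracle of $E^*$, with a change of sign.

Since $\omega\ge\mu$ on the simplex, the separation theorem gives $z$ with $\nu(z)\le1$ and $z_j\ge\mu$ for all $j$. By (D.2), the point $-Uz/C$ lies in $\mathcal X$. Hence

$$f(x^*)\le\frac12\Big(-\frac\mu C+\frac\mu{2C}\Big)=-\frac\mu{4C}.$$

By Lemmas D.2 and D.1(b), $f(\hat x)\ge0$ with probability at least $9/10$. By Lemma 2.2, $\mu/(4C)\ge N^{-\beta_*}/(8C)$. Averaging over $U$ gives a fixed instance with the stated property. ∎

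*Proof of Theorem 5.1(ii).* Take $f=\Phi$ and $G=1$. Sub-gradient calls are then answered by the norming oracle of $E$. With $\mathbb B$ the standard Euclidean unit ball, define

$$\mathcal X_1=\operatorname{conv}\bigcup_{j=1}^N\big(u_j+\delta(N+1-j)\mathbb B\big),\qquad\mathcal X_2=\operatorname{conv}(\mathcal X_1\cup\{0\}).$$

Every point of $\mathcal X_1$ has the form $Ua+e$, with $a$ in the simplex and $|e|\le\delta N$. By (D.2), $\mu\le\Phi(Ua)\le C$ and $\Phi(e)\le\mu/2$. Therefore

$$\mu/2\le\Phi\le C+\tfrac12\quad\text{on }\mathcal X_1.\tag{D.4}$$

For both sets we may take $x_0=u_1$ and $R=3C$.

The support function of $\mathcal X_1$ is $\psi$. Answer a linear optimization call at $q$ over $\mathcal X_1$ with the vector that the chain oracle returns at $-q$. Over $\mathcal X_2$, return the same vector if $\psi(-q)\ge0$, and return $0$ otherwise. Both rules are valid.

Run the algorithm on the two instances with the same seed. By Lemmas D.2 and D.1(b), the runs coincide with probability at least $9/10$. On that event, consider their common output $\hat x$.

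- If $\hat x\notin\mathcal X_1$, it is infeasible for the first instance.
- If $\hat x\in\mathcal X_1$, then by (D.4) its error on the second instance, whose optimal value is zero, is at least
$$\frac\mu2\ge\frac{N^{-\beta}}4=\frac{GR}{12C}N^{-\beta}.$$

One of these alternatives has probability at least $9/20$. Averaging over $U$ completes the proof. ∎
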